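# Massive Scale in Place of Samples: An Exact Threshold for Spatial Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gaussian graphical models on a known proximity graph when the number of vertices $d$ grows and the sample size $n$ stays fixed. We assume polynomial growth, a negligible boundary, eigenvalues bounded above and below, and nonzero precision entries that do not accumulate at zero. We prove that three properties are equivalent: the total cardinality can be estimated to within $o(d)$; one estimator recovers the graph asymptotically as well as the best local rule chosen with knowledge of the truth; and the proximity graph has $o(d)$ independent stresses in $\mathbb R^n$. On a lattice with $d_0$ potential neighbors per vertex, the threshold is exactly $n\ge 1+d_0/2$. The same threshold decides whether one estimator can asymptotically attain the Bayes Hamming risk under every stationary prior with such eigenvalue bounds. On the square lattice, three samples suffice and two do not. Our rates are logarithmic in $d$.

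**Keywords:** spatial graphical models, total cardinality, empirical Bayes, compound decisions, graph rigidity

## 1 Introduction

Let $H$ be a known finite or countable graph that records which locations are close enough to interact. Assume that its degrees are at most $d_0$ and that its balls satisfy
$$|B(j,r)|\le C_0(r+1)^D. \tag{1.1}$$
This holds for well-separated points in $\mathbb R^D$ joined within a fixed distance. Let $\mathcal M_\kappa$ consist of the symmetric matrices $\Theta$ that vanish at distinct nonadjacent vertices and satisfy $\kappa^{-1}I\preceq\Theta\preceq\kappa I$.

We draw $n$ independent samples from $N(0,\Theta^{-1})$ and write $X_j\in\mathbb R^n$ for their values at vertex $j$. We observe $X_j$ on a set $V$ of $d$ vertices, which may be all of $H$. Let $\partial V$ be the set of edges leaving $V$. The targets are the set $E$ of edges inside $V$ with $\Theta_{jk}\neq0$, and the total cardinality $K=|E|$.

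Fang, Liu and Wang (2015) found a computational benefit of large $d$: the duality gap per vertex of their cardinality constrained estimator vanishes. We ask when large $d$ also makes up for a small sample.

### 1.1 Motivating Applications

A sensor network or a brain image has many locations and few independent replicates. The sensor data of Fang, Liu and Wang have $d=3592$ and $n=98$. Their statistical error term, $K\log d/(dn)$, does not vanish when $n$ is fixed and $K$ is proportional to $d$. Their support recovery result also takes the true cardinality as an input.

With $n$ fixed, errors on individual edges are in general unavoidable. One can still hope to count the edges, to estimate how many errors a procedure makes, and to learn the best procedure from the data. We determine when this is possible.

### 1.2 Main Contributions

Each vertex gives its incident edges distinct labels in $\{1,\dots,d_0\}$. On a lattice the labels are the directions. A *local rule of radius $R$* is one measurable map, used at every vertex $j$. It takes the rooted labelled ball $B(j,R)$ with its data, up to isomorphism, and returns an action.

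For graph recovery, the action is a set of incident edges, and the loss at $j$ is half the number of wrong decisions. Let $r_R(\Theta)$ be the infimum over these rules of the expected loss averaged over $V$. This oracle may tailor its rule to $\Theta$. Its choices include the neighborhood lasso at any penalty and the SPICA solution of Fang, Liu and Wang at any fixed multiplier.

A *stress* of a finite graph $G$ at a configuration $x=(x_j)$, $x_j\in\mathbb R^n$, is a symmetric matrix $\omega$, supported on the diagonal and the edges, such that
$$\sum_k\omega_{jk}x_k=0\quad\text{for every vertex } j. \tag{1.2}$$
Let $s_n(G)$ be the dimension of the space of stresses when $x$ is generic, that is, has algebraically independent coordinates.

Consider a sequence of problems with $d\to\infty$. A sequence of matrices $\Theta$ is *regular* if it lies in $\mathcal M_\kappa$ for some fixed $\kappa$ and
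$$\lim_{\tau\downarrow0}\ \limsup_{d\to\infty}\ \frac1d\,\#\{\text{edges } e \text{ meeting } V:\ 0<|\Theta_e|<\tau\}=0 .$$
No stationarity or smoothness is imposed.

**Theorem 1.1.** *Fix $n,d_0,C_0,D$, and let $d\to\infty$ with $|\partial V|=o(d)$. The following are equivalent.*

*(a) $s_n(H[V])=o(d)$.*

*(b) There is an estimator $\widehat K$ with $\mathbb E|\widehat K-K|=o(d)$ for every regular sequence.*

*(c) There is an estimator $\widehat E$ such that, for every regular sequence and every $R$,*
$$\limsup_{d\to\infty}\Big\{\frac1d\,\mathbb E|\widehat E\,\triangle\,E|-r_R(\Theta)\Big\}\le0 .$$

A *lattice* is a connected graph on $\mathbb Z^D$ in which $j\sim k$ exactly when $j-k\in\mathcal N$. Here $\mathcal N=-\mathcal N$ is a set of $d_0$ nonzero vectors. On a lattice we can compete with all estimators, local or not.

**Theorem 1.2.** *Let $H$ be a lattice, let $V$ run through growing cubes, and fix $n$. Then (a)–(c) hold if and only if $n\ge1+d_0/2$. The same inequality is necessary and sufficient for the following.*

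*(d) There is an estimator $\widehat E$ such that, for every $\kappa$ and every translation invariant prior $\Pi$ on $\mathcal M_\kappa$,*
$$\mathbb E_\Pi|\widehat E\,\triangle\,E|-\inf_{\widetilde E}\mathbb E_\Pi|\widetilde E\,\triangle\,E|=o(d),$$
*where the infimum is over all estimators, including those that know $\Pi$.*

The threshold is about half the number of predictors in a single neighborhood regression. Corollary 4.2 gives a finite-sample bound for every Lipschitz loss, including squared error on bounded sets.

### 1.3 Relationship with Existing Literature

The benchmarks in (c) and (d) come from the compound decision and empirical Bayes theory of Robbins (1951, 1956). The closest earlier work is the universal denoiser of Weissman et al. (2005), which competes with sliding window rules and with the Bayes rule of every stationary source. Zhang and Weissman (2005) treat channels with memory, and Sivaramakrishnan and Weissman (2008) treat continuous signals. We borrow their strategy of estimating the risk of each rule and minimizing it. These works assume that the channel can be inverted. Our task is to decide when the channel $\Theta\mapsto X$ can be inverted, including in the range where this is impossible one vertex at a time.

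Extracting parameters by differentiating a density is classical. See Haff (1980) for covariance matrices and Ghosh et al. (2025) for the link with score matching. Wu, Weinstein and Blei (2025) develop empirical Bayes methods from symmetries such as stationarity. Verzelen (2010) and Soloveychik and Tarokh (2018) learn Gaussian fields from few samples by assuming that the parameters themselves repeat in space. Das and Dickhaus (2026) estimate network complexity from edgewise tests and large-sample approximations.

The least $n$ with $s_n(G)=0$ is the *generic completion rank* of $G$. It was introduced as an upper bound on the sample size needed for the maximum likelihood estimator to exist (Uhler, 2012; Gross and Sullivant, 2018; Bernstein et al., 2024). That bound is not always tight (Blekherman and Sinn, 2019). Theorem 1.1 shows that an asymptotic form of this rank is exactly a statistical threshold.

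**Notations.** A *pair* is an edge or a diagonal position. Put $S_{jj}(x)=\|x_j\|^2/2$ and $S_{jk}(x)=\langle x_j,x_k\rangle$. On a finite graph the data density is then proportional to $\exp\{-\sum_e\Theta_eS_e(x)\}$. Write
$$\rho=\frac{s_n(H[V])+|\partial V|}{d}.$$
Constants $C,c>0$ may change between occurrences. In the upper bounds they depend only on $n,d_0,C_0,D,\kappa,R$ and the stated bounds on losses and functionals. Given $\varepsilon\in(0,1/2]$, a quantity is *polynomial* if it is at most $\varepsilon^{-C}$, and *moderate* if it is at most $\exp(\varepsilon^{-C})$. A product of polynomially many uniformly moderate numbers is moderate.

**Paper Organization.** Section 2 gives the impossibility result. Section 3 describes the estimator and the idea behind it. Section 4 proves its guarantees. The remaining proofs are in the appendices.

## 2 The Limits of Estimation with Few Samples

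### 2.1 Stresses of Spatial Graphs

We use the standard ball growing decomposition (Awerbuch, 1985).

**Lemma 2.1.** *For $\eta\in(0,1)$, the set $V$ can be partitioned into connected pieces $P$ of diameter at most $C\eta^{-2}$, with at most $\eta d$ edges between pieces. Moreover,*
$$\sum_Ps_n(H[P])\le s_n(H[V])\le\sum_Ps_n(H[P])+\eta d. \tag{2.1}$$

*Proof.* Grow balls $B_r$ around a vertex in the part of $H[V]$ not yet removed. Stop at the first $r$ with $|B_{r+1}|\le(1+\eta/d_0)|B_r|$. By (1.1), $r\le C\eta^{-2}$. Remove $B_r$, which cuts at most $\eta|B_r|$ edges, and repeat.

The stresses of $H[V]$ that vanish on the cut edges form the direct sum of the stress spaces of the pieces. This subspace has codimension at most $\eta d$. □

**Lemma 2.2.** *For growing cubes in a lattice, $s_n(H[V])=0$ if $n\ge1+d_0/2$, and $s_n(H[V])\ge d-o(d)$ otherwise.*

*Proof.* Let $n\ge1+d_0/2$. Given a nonzero stress, take its lexicographically last nonzero row. By symmetry, that row involves only its own vertex and at most $d_0/2$ earlier neighbors. Their generic vectors are linearly independent, which contradicts (1.2).

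If $n\le d_0/2$, then (1.2) imposes $nd$ equations on $(1+d_0/2)d-o(d)$ unknowns. □

### 2.2 Impossibility below the Threshold

**Theorem 2.3.** *In the setting of Theorem 1.1, if (a) fails then (b) and (c) fail. On a lattice with $n\le d_0/2$, statement (d) also fails.*

*Proof.* See Appendix A. □

The proof turns a stress into a polynomial identity among the sufficient statistics. This identity yields two priors with the same data distribution and different numbers of edges.

## 3 An Algorithm for Spatial-Graph Estimation

### 3.1 The Algorithm

Let $\theta_j\in\mathbb R^{d_0+1}$ list $\Theta_{jj}$ and the entries on the edges at $j$ in label order, padded with zeros. Let the actions $\alpha$ lie in a bounded subset of a Euclidean space, and let $\ell(\theta,\alpha)$ be a bounded Lipschitz loss. The risk of a local rule $\delta$ is
$$\mathcal R_\Theta(\delta)=\frac1d\sum_{j\in V}\mathbb E_\Theta\,\ell(\theta_j,\delta_j(X)).$$

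**Algorithm 1.** The inputs are $X_V,\kappa,R$ and $\varepsilon$.

1. Take the finite list of rules $\delta^1,\dots,\delta^M$ given by Lemma C.2.
2. For each rule $m$ and action $\alpha$, vertex $j$ evaluates the statistic of Theorem 4.1 with $a_j=\ell(\theta_j,\alpha)$ and $b_j=\mathbf 1\{\delta_j^m(X)=\alpha\}$.
3. Sum these statistics over $j$ and $\alpha$, and select the rule with the smallest sum.
4. Apply that rule. Vertices whose balls are not fully observed act arbitrarily.

### 3.2 The Vacancy Phenomenon

This subsection is motivation only. The density $p_\Theta$ satisfies
$$\nabla_{x_j}p_\Theta(x)=-\Big(\sum_k\Theta_{jk}x_k\Big)p_\Theta(x).$$
If $n\ge d_0+1$, these $n$ equations express each $\Theta_{jk}p_\Theta$ through derivatives of $p_\Theta$. Integration by parts then estimates risks.

For smaller $n$, equations from many vertices must be combined. At the lattice threshold $n=1+d_0/2$, every finite region has more unknowns than equations, because of the edges leaving it.

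Setting $x_z=0$ at an interior vertex removes $n$ equations and $d_0+1$ unknowns. We call $z$ a *vacancy*. Vacancies have probability zero in the data. Nevertheless, a Gaussian expectation can be expanded as though they occurred at a positive density. Any positive density is enough to remove a deficit of boundary order at almost all vertices.

## 4 Theoretical Justification of the Algorithm

### 4.1 Diminishing Bias

**Theorem 4.1.** *For $j\in V$, let $a_j(\Theta)$ be a function of the entries inside $B(j,R)$, with uniformly bounded values and Lipschitz constants. Let $b_j$ be a measurable function of $X_{B(j,R)}$ with $|b_j|\le1$. Let $\varepsilon\in(0,1/2]$ and suppose $\rho\le\varepsilon^{C}$, with $C$ large enough.*

*Then there are statistics $f_j$ of moderate supremum norm, each using only observed data within a polynomial distance of $j$, such that*
$$\sup_{\Theta\in\mathcal M_\kappa}\ \frac1d\sum_{j\in V}\big|\mathbb E_\Theta f_j-a_j(\Theta)\,\mathbb E_\Theta b_j\big|\le\varepsilon .$$

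*Proof.* It suffices to obtain the bound $C\varepsilon$. Using Bernstein polynomials, we may assume that each $a_j$ is a polynomial in the entries, with polynomial degree and moderate coefficients.

*Step 1: random vacancies.* Since $\Theta^{-1}\succeq\kappa^{-1}I$, we can write $X_v=Y_v+\xi_v$ for $v\in V$. Here $Y$ is Gaussian, and the $\xi_v$ are independent $N(0,(2\kappa)^{-1}I_n)$ vectors, independent of $Y$. Given $(Y,\xi)$, put each $v$ in a set $\mathcal Z$ independently with probability
$$\pi_v=\exp(-\kappa\|Y_v\|^2).$$
The set $\mathcal Z$ is used only in the analysis.

Fix $j$ and a radius $R'\ge R$. Put $B=B(j,R)$, $W=B(j,R')$ and $W^+=B(j,R'+1)$, and suppose $W^+\subset V$. Let $p_\Theta$ be the density of $X_{W^+}$. Given $Y$, the density of $X_v$ at zero is $(\kappa/\pi)^{n/2}\pi_v$. Hence for $Z\subset W\setminus B$,
$$\mathbb E\big[b_j\mathbf 1\{Z\subset\mathcal Z\}\big]=(\pi/\kappa)^{n|Z|/2}\int_{\{x_Z=0\}}b_j\,p_\Theta . \tag{4.1}$$

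*Step 2: good sets.* Fix a generic configuration. Consider the weights $\omega$ on the pairs meeting $W$ that satisfy (1.2) at every vertex of $W$. Call $Z\subset W\setminus B$ *good for $j$* if every such $\omega$ that vanishes on the pairs meeting $Z$ also vanishes on the pairs meeting $B$. Supersets of good sets are good.

Let $\mathcal G_j$ be the event that $\mathcal Z\cap(W\setminus B)$ is good. Lemma B.1 provides a polynomial $R'$, independent of $\Theta$, with
$$\sum_{j:\,W^+\subset V}\mathbb P(\mathcal G_j^c)\le C\varepsilon d. \tag{4.2}$$
At most $C|\partial V|(R'+2)^D\le\varepsilon d$ vertices have $W^+\not\subset V$. Set $f_j=0$ for those.

*Step 3: inclusion–exclusion.* Möbius inversion gives
$$\mathbf 1_{\mathcal G_j}=\sum_{Z\subset W\setminus B}c(Z)\,\mathbf 1\{Z\subset\mathcal Z\},\qquad c(Z)=\sum_{\substack{Z'\subset Z\\ Z'\text{ good}}}(-1)^{|Z\setminus Z'|}.$$
If $c(Z)\neq0$, then $Z$ has a good subset and is itself good. By (4.1),
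$$a_j(\Theta)\,\mathbb E[b_j\mathbf 1_{\mathcal G_j}]=\sum_{Z\text{ good}}c(Z)\,(\pi/\kappa)^{n|Z|/2}\,a_j(\Theta)\int_{\{x_Z=0\}}b_j\,p_\Theta . \tag{4.3}$$
The number of terms and their coefficients are moderate and do not depend on $\Theta$. Lemma B.2 approximates each $a_j(\Theta)\int b_jp_\Theta$ by the expectation of a statistic of moderate size, to any accuracy whose reciprocal is moderate. Summing these statistics gives an $f_j$ whose expectation is uniformly within $\varepsilon$ of (4.3).

Finally, (4.3) differs from $a_j(\Theta)\mathbb E b_j$ by at most $C\,\mathbb P(\mathcal G_j^c)$. Now apply (4.2). □

### 4.2 Statistical Rate

**Corollary 4.2.** *Fix $\kappa$, $R$ and a loss as in Section 3.1. For $d\ge2$ and a suitable $\varepsilon$, the output $\widehat\alpha$ of Algorithm 1 satisfies*
$$\sup_{\Theta\in\mathcal M_\kappa}\Big\{\frac1d\sum_{j\in V}\mathbb E_\Theta\,\ell(\theta_j,\widehat\alpha_j)-\inf_\delta\mathcal R_\Theta(\delta)\Big\}\le C\Big(\rho+\frac1{\log d}\Big)^{c},$$
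*where $\delta$ ranges over the rules of radius $R$. For $a_j$ as in Theorem 4.1, the average $d^{-1}\sum_ja_j(\Theta)$ can be estimated with the same bound on its expected absolute error.*

*Proof.* The list in Lemma C.2 has moderate length and uses polynomially many actions. Apply Theorem 4.1 with accuracy $\varepsilon$ divided by the number of actions. Each estimated risk then has bias at most $\varepsilon$.

By Lemma C.1, each estimated risk and each realized average loss has standard deviation at most a moderate multiple of $d^{-1/2}$. Bound the largest deviation over the list by the sum of the deviations. The excess risk is then at most
$$C\varepsilon+\exp(\varepsilon^{-C})\,d^{-1/2},$$
provided $\rho\le\varepsilon^C$. Take $\varepsilon=(\rho+1/\log d)^c$, with $c$ so small that this condition holds and $\varepsilon^{-C}\le\sqrt{\log d}$. If this $\varepsilon$ exceeds $1/2$, the claim is trivial. The last assertion is the case $b_j=1$. □

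**Remark 4.3.** The logarithm in the last assertion cannot be replaced by a power of $d$. Let $H$ be a perfect matching, with unit diagonal and an entry $t\in[-1/4,1/4]$ on each edge. There are two laws of $t$ whose first $k$ moments agree and whose means of $|t|$ differ by $c/k$ (Cai and Low, 2011). The density of one edge's data is a bounded analytic $L^1$-valued function of $t$ on the complex disc $|t|\le1/2$. The two mixtures are therefore within $C2^{-k}$ in total variation. Taking $k=\lceil2\log_2d\rceil$ shows that the minimax error for $d^{-1}\sum_{\text{edges}}|\Theta_e|$ is at least $c/\log d$ for large $d$.

**Proof of Theorem 1.1.** By Theorem 2.3, only (a) ⇒ (b), (c) remains. Under (a), $\rho\to0$. For an integer $t$, put $h_t(u)=\min(1,t|u|)$. Apply Corollary 4.2 with $\kappa=R=t$ to
$$\ell_t(\theta_j,\alpha)=\frac12\sum_{i=1}^{d_0}\big|\alpha_i-h_t(\theta_{j,i})\big|,\quad \alpha\in\{0,1\}^{d_0},\qquad a_j=\frac12\sum_{i=1}^{d_0}h_t(\theta_{j,i}),$$
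where $\theta_{j,i}$ is the entry on the edge labelled $i$. Let $t=t(d)\to\infty$ slowly enough that the bound in the corollary tends to zero. This choice does not depend on $\Theta$.

Replacing $h_t(u)$ by $\mathbf 1\{u\ne0\}$ changes the average of the $a_j$, and every average loss, by at most
$$\frac1d\,\#\{\text{edges } e\text{ meeting }V:\ 0<|\Theta_e|<1/t(d)\}. \tag{4.4}$$
This tends to zero for a regular sequence. Such a sequence eventually lies in $\mathcal M_{t(d)}$, and boundary edges contribute $o(1)$. This proves (b).

To obtain $\widehat E$, let each edge follow one of its two endpoints, chosen by a fair coin. This preserves the expected loss on the edges inside $V$. Since $t(d)\ge R$ eventually, (c) follows. □

### 4.3 Stationary Priors

**Proof of Theorem 1.2.** By Lemma 2.2 and Theorems 1.1 and 2.3, it remains to prove (d) for $n\ge1+d_0/2$. Use the estimator just constructed.

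Let $\beta_R$ be the Bayes risk at the origin given $X_{B(0,R)}$, and let $\beta_\infty$ be the Bayes risk given the whole field. The lattice is connected, so the balls exhaust it. Martingale convergence gives $\beta_R\downarrow\beta_\infty$.

By stationarity, the Bayes rule of radius $R$ is a local rule with prior risk $\beta_R$ at every vertex. Thus $\mathbb E_\Pi\, r_R(\Theta)\le\beta_R$. The bound in Corollary 4.2 is uniform over $\mathcal M_\kappa$, and the prior mean of (4.4) tends to zero by stationarity. Hence
$$\limsup_{d\to\infty}\frac1d\,\mathbb E_\Pi|\widehat E\,\triangle\,E|\le\inf_R\beta_R=\beta_\infty .$$
Every estimator based on $X_V$ has prior risk at least $\beta_\infty d-o(d)$, since observing the whole field can only help. □

## 5 Conclusion

Under our spatial and regularity assumptions, massive scale can replace knowledge of the total cardinality and of the best local rule exactly when stresses are rare. On lattices it can also replace a stationary prior, and the required sample size equals the number of parameters per vertex.

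The estimator establishes this threshold, but its constants are large and we do not propose it for practical use. We have not determined the optimal rate. Faster rates may be possible above the threshold when the nonzero entries are bounded away from zero.

## Appendix

## A Proof of Theorem 2.3

For a prior $\mu$ on a finite graph, let $\beta(\mu)$ be the smallest possible expected number of wrong edge decisions.

**Lemma A.1.** *If $s_n(G)>0$, there are priors $\mu_+,\mu_-$ on the matrices $\mathcal M_2$ of $G$ that give the same law of $X$ and different expected numbers of edges. Their average $\mu_0$ satisfies*
$$\beta(\mu_0)>\tfrac12\{\beta(\mu_+)+\beta(\mu_-)\}.$$

*Proof.* Equation (1.2) says that $\sum_e\omega_e\nabla S_e(x)=0$. By the Jacobian criterion, the polynomials $S_e$ are algebraically dependent. Choose a nonzero polynomial $q$ of least degree with $q(S(x))\equiv0$.

The diagonal statistics are algebraically independent, so $q$ involves some edge $e$. Write $q=\sum_{i=0}^rq_iS_e^i$, where $r\ge1$, $q_r\ne0$, and no $q_i$ involves $S_e$. By minimality, $q_r(S(x))\not\equiv0$.

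Write $\Theta=(t,\theta')$ with $t=\Theta_e$, and let $Q\subset\mathcal M_2$ be a small coordinate box centered at $I$. Choose nonzero, nonnegative smooth functions $\chi(t)$ and $\psi(\theta')$, with $\chi=1$ near zero and $\chi\psi$ supported in $Q$. Define the distribution
$$\nu=q(\partial)\Big[\chi(t)\,\frac{t^{r-1}\mathbf 1\{t>0\}}{(r-1)!}\;q_r(\partial)\psi(\theta')\Big].$$
It is the sum of a bounded function and the measure $\delta_0(dt)\,q_r(\partial)^2\psi(\theta')\,d\theta'$. Integration by parts shows that $\int e^{-\langle\Theta,S(x)\rangle}d\nu$ is a multiple of $q(S(x))$, hence zero.

Let $F(\Theta)=\int e^{-\langle\Theta,S(x)\rangle}dx$ and $\sigma=F\nu$. With $S'$ denoting the statistics other than $S_e$, we obtain
$$\int p_\Theta(x)\,d\sigma=0,\qquad u(x):=\int_{\{t=0\}}p_\Theta(x)\,d\sigma=q_r(S(x))^2\int e^{-\langle\theta',S'(x)\rangle}\psi(\theta')\,d\theta'.$$
The first identity shows that $\sigma$ has total mass zero. The second shows that $u\ge0$, with $u(x_0)>0$ for some $x_0$.

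Let $\mu_0$ be a mixture of the uniform laws on $Q\cap\{t=0\}$ and on $Q$. Write $m_0(x)$ and $m_1(x)$ for the contributions of these components to the data density. Choose the weights so that $m_0(x_0)=m_1(x_0)$. For small $\gamma>0$, the measures $\mu_\pm=\mu_0\pm\gamma\sigma$ are probability measures with the same data law.

Their probabilities of $\{t=0\}$ differ by $2\gamma\int u>0$, and all other edges are present almost surely. Finally,
$$\beta(\mu_\pm)=\int\min(m_0\pm\gamma u,\ m_1\mp\gamma u).$$
The average of the two integrands is at most $\min(m_0,m_1)$, and is strictly smaller near $x_0$. □

**Proof of Theorem 2.3.** Pass to a subsequence on which $d$ is strictly increasing and $s_n(H[V])\ge cd$. Apply Lemma 2.1 with $\eta=c/2$. The pieces have bounded size, and by (2.1) at least $c'd$ of them carry a stress. After thinning and passing to a further subsequence, we have $T\ge c''d$ pairwise nonadjacent copies of one connected graph $G$ with $s_n(G)>0$. Number its vertices $1,\dots,k$.

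Define $\Pi_\pm$ by drawing from $\mu_\pm$ independently on each copy and multiplying the variable at its $i$th vertex by $A^i$. The constant $A$ is chosen below. All other variables are independent standard normal. Rescaling changes neither the graph nor the Bayes risks. The two priors give the same data law.

Draw $\Theta$ from either prior for each $d$ in the subsequence, and put $\Theta=I$ otherwise. By Hoeffding's inequality and the Borel–Cantelli lemma, the resulting sequence is almost surely regular.

Under the two priors, $K/d$ concentrates around values separated by a positive constant, while $\widehat K$ has the same law. By dominated convergence, this contradicts (b), since we may truncate $\widehat K$ to $[0,d_0d]$.

For (c), fix one copy and average over the two signs. The joint law of its parameters and data is then the one given by $\mu_0$, and the remaining data are independent of them. So the average of the two prior risks of any estimator is at least $T\beta(\mu_0)/d$.

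Now define local rules $\delta^\pm$ of radius $k$. Give each vertex the integer nearest to $\log\|X_j\|/\log A$. If the component of vertices with nonzero integers containing $j$ is a correctly numbered copy of $G$, undo the scaling and apply the Bayes rule for $\mu_\pm$. Otherwise report no edges.

As $A\to\infty$, each integer is correct with probability tending to one, uniformly in $j$ and $d$. The prior risk of $\delta^\pm$ is therefore at most $T\beta(\mu_\pm)/d+o_A(1)$. Fix $A$ large. By Lemma A.1, for one sign and infinitely many $d$, the estimator's prior risk exceeds that of $\delta^\pm$ by a positive constant. Losses are bounded, so Fatou's lemma contradicts (c).

On a lattice with $n\le d_0/2$, Lemma 2.2 supplies a finite connected $G$ with $s_n(G)>0$. Place nonadjacent translates of it periodically, with a uniform random shift. The resulting priors $\Pi_\pm$ are translation invariant. The preceding comparison holds conditionally on the shift, up to $o(1)$ boundary terms. This contradicts (d). □

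## B Lemmas for Proving Theorem 4.1

The count in the next proof is similar to the area theorem for erasure decoding (Ashikhmin, Kramer and ten Brink, 2004).

**Lemma B.1.** *If $\rho\le\varepsilon^C$, then (4.2) holds for a polynomial $R'$, uniformly over $\mathcal M_\kappa$.*

*Proof.* We have $\mathbb E\exp\{\|Y_v\|^2/(4\kappa)\}\le2^{n/2}$. With $\pi_*=\varepsilon^{4\kappa^2}$, Markov's inequality gives $\mathbb P(\pi_v<\pi_*)\le C\varepsilon$. Apply Lemma 2.1 with $\eta=\varepsilon\pi_*$, and assume $\rho\le\eta$.

For a piece $P$, let $\mathcal S(P)$ be the space of weights on the pairs meeting $P$ that satisfy (1.2) on $P$. Those that vanish on the edges leaving $P$ are stresses of $H[P]$. By (2.1),
$$\sum_P\dim\mathcal S(P)\le s_n(H[V])+|\partial V|+2\eta d\le3\eta d .$$

Call $v\in P$ *exposed* if some $\omega\in\mathcal S(P)$ has a nonzero row at $v$ and zero rows throughout $(\mathcal Z\cap P)\setminus B(v,2R)$.

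Take exposed vertices of $\mathcal Z\cap P$ at mutual distances greater than $2R$. Their witnesses are linearly independent, because each has a nonzero row at its own vertex and zero rows at the others. A greedy choice retains a constant fraction of the exposed vertices of $\mathcal Z\cap P$. Thus, for every realization,
$$\#\{v\in\mathcal Z:\ v\text{ exposed}\}\le C\sum_P\dim\mathcal S(P)\le C\eta d .$$

Given $Y$, whether $v$ is exposed is independent of whether $v\in\mathcal Z$. Hence
$$\mathbb E\sum_v\pi_v\mathbf 1\{v\text{ exposed}\}\le C\eta d .$$
Separating the vertices with $\pi_v<\pi_*$ gives
$$\mathbb E\,\#\{v\text{ exposed}\}\le C\eta d/\pi_*+C\varepsilon d\le C\varepsilon d .$$

Let $R'$ be $R$ plus the largest diameter of a piece. Suppose that $B=B(j,R)$ contains no exposed vertex. Let $\omega$ satisfy (1.2) on $W$ and have zero rows on $\mathcal Z\cap(W\setminus B)$. For $v\in B$, the piece $P$ containing $v$ lies in $W$, and $B\subset B(v,2R)$. So $\omega$ restricts to an element of $\mathcal S(P)$ with zero rows on $(\mathcal Z\cap P)\setminus B(v,2R)$. Its row at $v$ must vanish. Therefore $\mathcal G_j$ holds.

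Each exposed vertex lies in at most $C$ balls of radius $R$, which proves (4.2). □

**Lemma B.2.** *Use the notation of Theorem 4.1, with $N=n|W^+|$ polynomial. Let $Z$ be good, and let $a$ be a polynomial in the entries inside $B$, with polynomial degree $k$ and moderate coefficients. If $1/\eta$ is moderate, there is a function $f$ of $X_{W^+}$, of moderate supremum norm, such that*
$$\sup_{\Theta\in\mathcal M_\kappa}\Big|\mathbb E_\Theta f-a(\Theta)\int_{\{x_Z=0\}}b_j\,p_\Theta\Big|\le\eta .$$

*Proof.* The precision matrix of the marginal on $W^+$ has spectrum in $[\kappa^{-1},\kappa]$. By the Schur complement formula, its rows indexed by $W$ agree with those of $\Theta$.

*A differential identity.* Let $J(x)$ be the Jacobian of the statistics $S_e$, for pairs $e$ that meet $W$ and avoid $Z$, with respect to $x_{W\setminus Z}$. Each entry is zero or a single coordinate of $x$.

Since $Z$ is good, every left null vector of $J$ at a generic point vanishes on the pairs inside $B$. For each such pair $e$, the coordinate vector $\mathbf 1_e$ therefore lies in the column space of $J$ over $\mathbb Q(x)$. Let $\Delta$ be a nonzero minor of largest order. Cramer's rule gives polynomial vectors $v_e$ with
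$$Jv_e=\Delta\,\mathbf 1_e .$$
Both $\Delta$ and the entries of $v_e$ have degree at most $N$, and integer coefficients whose absolute values sum to at most $N!$.

On $\{x_Z=0\}$, the statistics of the pairs meeting $Z$ vanish identically. Hence, wherever $\Delta\ne0$ on this subspace,
$$-\Delta^{-1}(v_e\cdot\nabla)\,p_\Theta=\Theta_e\,p_\Theta .$$
The operator on the left does not depend on $\Theta$ and is tangent to the subspace. Composing these operators gives
$$a(\Theta)\,p_\Theta=\Delta^{-2k}Lp_\Theta, \tag{B.1}$$
where $L$ is a differential operator of order at most $k$ with polynomial coefficients. Indeed, for $\partial_e=v_e\cdot\nabla$,
$$\Delta^{-1}\partial_e\circ\Delta^{-2i}L_i=\Delta^{-2i-2}\{\Delta\,\partial_e\circ L_i-2i(\partial_e\Delta)L_i\}.$$
Each step raises the degrees by at most $2N$ and multiplies the total coefficient size by a moderate factor. So the coefficients of $L$ have polynomial degree and moderate total size.

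*Truncation.* Let
$$O=\{x:\ x_Z=0,\ \|x\|\le T,\ |\Delta(x)|\ge\zeta\}.$$
On $\{x_Z=0\}$, the function $p_\Theta$ is at most $C^N$ times the $N(0,\kappa I)$ density of that subspace. Under this Gaussian law, $\mathbb E\Delta^2\ge1$. To see this, expand $\Delta$ in Hermite polynomials and use a nonzero integer coefficient of top degree.

The inequality of Carbery and Wright (2001) states that a nonzero polynomial $\Delta$ of degree at most $N$ in Gaussian variables satisfies
$$\mathbb P\{|\Delta|\le\zeta(\mathbb E\Delta^2)^{1/2}\}\le CN\zeta^{1/N}.$$
We can therefore choose $T$ polynomial and $1/\zeta$ moderate so that restricting the integral to $O$ changes $a(\Theta)\int b_jp_\Theta$ by at most $\eta/2$.

*Smoothing.* Let $\varphi_h$ be the $N(0,h^2I_N)$ density, and define
$$f(y)=\int_Ob_j(x)\,\Delta(x)^{-2k}\,L_x\varphi_h(x-y)\,dx .$$
Then $\mathbb E_\Theta f=\int_Ob_j\,\Delta^{-2k}L(p_\Theta*\varphi_h)$. For a derivative $\partial^\gamma$ of order at most $k$, Fourier inversion gives
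$$\|\partial^\gamma(p_\Theta*\varphi_h-p_\Theta)\|_\infty\le h^2\int_{\mathbb R^N}\|w\|^{|\gamma|+2}e^{-\|w\|^2/(2\kappa)}\,dw .$$
The last integral is moderate. So are the volume of $O$ and the coefficients of $\Delta^{-2k}L$ on $O$. By (B.1), a moderate $1/h$ makes the remaining error at most $\eta/2$. The derivatives of $\varphi_h$ up to order $k$ are then moderate, and so is $\|f\|_\infty$. □

## C Technical Lemmas

**Lemma C.1.** *If $g_j$ depends on $X_{B(j,r)}$ and $|g_j|\le\Gamma$, then for every $\Theta\in\mathcal M_\kappa$,*
$$\operatorname{Var}\Big(\frac1d\sum_{j\in V}g_j\Big)\le\frac{C\Gamma^2(r+1)^D}{d}.$$

*Proof.* We use the decay argument of Demko, Moss and Smith (1984). The expansion $\Theta^{-1}=\kappa^{-1}\sum_{i\ge0}(I-\Theta/\kappa)^i$ shows that the covariance block between two sets at distance $t\ge1$ has norm at most $\kappa(1-\kappa^{-2})^t$. Their largest canonical correlation is thus at most $\kappa^2(1-\kappa^{-2})^t$.

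For jointly Gaussian vectors, this number bounds the correlation of arbitrary square integrable functions (Kolmogorov and Rozanov, 1960). Summing the covariances with (1.1) proves the claim. □

**Lemma C.2.** *There is a list of moderately many rules of radius $R$, using polynomially many actions, with the following property. Every rule of radius $R$ has risk within $C\varepsilon$ of some listed rule, uniformly over $\mathcal M_\kappa$.*

*Proof.* Round the actions to an $\varepsilon$-net $\mathcal A$, which has polynomial size. There are boundedly many types of labelled balls. For each type, the possible laws of the data have an $\varepsilon$-net of polynomial size in total variation, because their covariance matrices have bounded dimension and spectrum in $[\kappa^{-1},\kappa]$.

For each rule, record the probability of each action under each law in these nets, to precision $\varepsilon/|\mathcal A|$. There are moderately many possible records. Rules with the same record have risks within $C\varepsilon$ of each other for every $\Theta$. Keep one rule for each record. □
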